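# Inverting Two-Level Toeplitz Matrices with a Positive Generating Function Is BQP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Toeplitz system can be treated on a quantum computer by substituting for its matrix the circulant matrix with the same generating function $f$. The entries of the inverse circulant, however, are averages that a classical computer can estimate by sampling. In this paper, we ask whether the boundary effect removed by this substitution has computational power of its own. We consider two-level Toeplitz matrices of order $n^2$, generated by a continuous, even, strictly positive function $f$ that may depend on $n$ and satisfies $f_{\max}/f_{\min}=\mathrm{poly}(\log n)$. It is shown that estimating the corner entry of the inverse to constant relative error is PromiseBQP-complete when $f$ is given by a circuit. When $f$ is given by an oracle, for every fixed $\delta>0$ there are such instances on which classical algorithms need $n^{1-\delta}$ queries, while $\mathrm{poly}(\log n)$ quantum queries suffice.

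## I. Introduction

Quantum computers can prepare the solution of a sparse, well-conditioned linear system in time polylogarithmic in its dimension [1]. There is strong evidence that this advantage is real: the problem is BQP-complete [1–3], and classical algorithms face exponential query lower bounds [2,4,5]. These proofs choose the matrix freely, to fit a circuit or a hard graph. Many matrices in applications have a structure that leaves no such freedom.

Toeplitz matrices are a basic example. In image restoration and in the prediction of stationary random fields they have two levels, that is, they are block Toeplitz with Toeplitz blocks [6]. Such a matrix $T_n(f)$ describes a translation-invariant interaction on an $n\times n$ square and is determined by a scalar generating function $f$.

Wan, Yu, Pan, Gao, Wen and Qin [7] proposed a quantum solver that replaces $T_n(f)$ by its associated circulant matrix $C_n(f)$, whose eigenvalues are read from an oracle for $f$. Their procedure is stated for one level and carries over directly to two. Other quantum algorithms act with the Toeplitz matrix itself [8–11]. We know of no earlier BQP-hardness result for the inversion of Toeplitz matrices with a bounded number of levels.

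If the right-hand side is a basis vector, the entries of the circulant solution are classically easy to estimate (Proposition 1). But the Toeplitz solution can be different, even though the two matrices are close in relative Frobenius norm. For the one-level function $f=5-4\cos\theta$, the corner entries of $T_n(f)^{-1}$ and $C_n(f)^{-1}$ tend to $1/4$ and $1/3$, respectively. This suggests our question: *how much computation is contained in the difference between a Toeplitz matrix and its circulant?*

We show that with two levels it contains all of quantum computation. A single corner entry of $T_n(f)^{-1}$ is BQP-complete (Theorem 2) and gives an exponential query separation (Theorem 3). Sampling the solution state in the Fourier basis is BQP-hard as well (Corollary 1). The hard matrices are real, symmetric and well-conditioned, and their generating functions are strictly positive and depend on $n$.

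The proof uses four known ideas: the Forrelation problem [12,13], history states [14], the Cauchy form that a Toeplitz matrix takes in the Fourier basis [15], and Moore's encoding of a tape by two Cantor coordinates [16]. The new step is to impose the equations of a quantum circuit using only a nonnegative scalar weight. We store amplitudes on rectangles in the frequency plane, and each equation says that a Cauchy sum vanishes at a chosen place.

Section II fixes the model. Section III states the main results and gives the reduction, which is analyzed in Sec. IV. Section V treats the solution state. Sections VI and VII contain a discussion and the conclusion.

## II. A review about two-level Toeplitz matrices

Let $f(\theta,\phi)$ be real, continuous and $2\pi$-periodic in each variable, with Fourier coefficients $t_{x,y}$. The matrix $T_n(f)$ has entries $t_{x-x',y-y'}$, where $0\le x,y,x',y'<n$. For a vector $v$, put $\hat v(\theta,\phi)=\sum v_{x,y}e^{i(x\theta+y\phi)}$. Then

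$$v^\dagger T_n(f)v=\frac1{4\pi^2}\iint f\,|\hat v|^2\,d\theta\,d\phi. \tag{1}$$

If $1\le f\le\mu$, the spectrum therefore lies in $[1,\mu]$. If $f$ is even, meaning $f(-\theta,-\phi)=f(\theta,\phi)$, the matrix is real symmetric.

Let $|0\rangle$ be the basis vector of the corner $(0,0)$. We study

$$G_n(f)=\langle0|T_n(f)^{-1}|0\rangle\in[1/\mu,1].$$

For a stationary field with spectral density $f$, the number $1/G_n(f)$ is the mean square error of the best linear prediction of the corner value from the rest of the square.

The unitary Fourier transform $\Phi=Fv$ is

$$\Phi(j_1,j_2)=\tfrac1n\,\hat v(2\pi j_1/n,\,2\pi j_2/n),\qquad (j_1,j_2)\in\mathbb Z_n^2, \tag{2}$$

and $C_n(f)=F^\dagger\,\mathrm{diag}\{f(2\pi j_1/n,2\pi j_2/n)\}\,F$. We also use (2) when one coordinate is a half-integer. Summing a geometric series gives, for half-integer $j_1$,

$$\Phi(j_1,j_2)=\sum_{j\in\mathbb Z_n}K(j_1-j)\,\Phi(j,j_2),\qquad K(s)=\frac{1+i\cot(\pi s/n)}{n}, \tag{3}$$

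and likewise in the other coordinate. This convolution is unitary. For half-integers $|s|\le n/2$,

$$\Big|K(s)-\frac{i}{\pi s}\Big|\le\frac2n,\qquad |K(s)|\le\frac2{|s|}. \tag{4}$$

Our input consists of powers of two $n$ and $M$ written in binary, an integer $\mu$ written in unary, and a table of rational values in $[1,\mu]$ on the uniform $M\times M$ grid. The table is given by a Boolean circuit or by an oracle, and $f$ is its periodic bilinear interpolant. Any value of $f$ thus depends on at most four table entries.

**Corner problem.** Given also a rational $\vartheta>0$, decide whether $G_n(f)\le\vartheta$ or $G_n(f)\ge2\vartheta$, under the promise that one of these holds.

The following facts come from standard techniques.

**Proposition 1.** *(i) A quantum algorithm estimates $G_n(f)$ to relative error $\xi$ with $\mathrm{poly}(\mu,1/\xi,\log nM)$ table queries, in time polynomial in $1/\xi$ and the input size. (ii) A classical randomized algorithm estimates any entry of $C_n(f)^{-1}$ to additive error $\xi/\mu$ with $O(\mu^2/\xi^2)$ table queries.*

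Proof: see Appendix A.

We reduce from $k$-fold Forrelation. Given $z_1,\dots,z_k:\{0,1\}^\ell\to\{\pm1\}$, let $Z_1,\dots,Z_k$ be the corresponding diagonal matrices. Let $W$ be the Hadamard transform on $\ell$ qubits, and put

$$\varphi=\langle0^\ell|WZ_kW\cdots WZ_1W|0^\ell\rangle .$$

**Theorem 1.** *(i) [12] If $k=\mathrm{poly}(\ell)$ and the $z_i$ are given by circuits, distinguishing $\varphi\ge3/5$ from $|\varphi|\le1/100$ is PromiseBQP-complete.*

*(ii) [13] For each fixed $k\ge2$ there is $\delta_k\in(0,1)$ such that distinguishing $\varphi\ge\delta_k$ from $|\varphi|\le\delta_k/2$ with bounded error takes at least $2^{\ell(1-1/k)}/\mathrm{poly}(\ell)$ classical queries.*

## III. Reduction algorithm

Our main results are as follows.

**Theorem 2.** *With the table given by a circuit, the corner problem for two-level Toeplitz matrices is PromiseBQP-complete. It remains so for even $f$ and $\mu=\mathrm{poly}(\log n)$.*

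**Theorem 3.** *Fix $0<\delta<1$. For infinitely many $n$ there are $\mu\le(\log n)^{O(1/\delta)}$, $M\le n^5$ and $\vartheta$ such that every bounded-error classical algorithm for the corner problem makes at least $n^{1-\delta}$ table queries, even if $f$ is promised to be even.*

The idea comes from (3) and (4). A large weight at integer frequencies confines $\Phi$ to chosen rectangles, which we call cells. Suppose that a row meets narrow cells at positions $c_u$, and that $\Phi$ has sum $m_u$ on each. A weight at a half-integer frequency $\zeta$ then penalizes approximately $|\sum_u m_u/(\zeta-c_u)|^2$. By moving $\zeta$ we choose the linear equation that is imposed, including its signs.

Take a Forrelation instance with $\ell=rm$. Put $d=2^r$ and regard an $\ell$-bit string as $m$ digits in $\{0,\dots,d-1\}$. Fix rational parameters $A\ge1$ and $0<\xi<1$. The function $f$ is built in five steps.

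**Algorithm:**

**1. Write the circuit as a program on two words.** A configuration is a pair $(\sigma,\tau)$ of words of digits. We use three linear operations on amplitude vectors, described here for the first word.

- A *push* sends $(\sigma,\tau)$ to one configuration $(\sigma a,\tau)$ with coefficient $1$, or to two such configurations with coefficients $\pm2^{-1/2}$.
- A *pop* sends $(\sigma a,\tau)$ to $(\sigma,\tau)$ with coefficient $1$.
- An *idle* step is the identity.

Start with two empty words and push $m$ zeros onto the first.

A *transfer* for bit $h$ works as follows. Let $a$ be the last digit of one word. Push onto the other word the two digits $b$ that agree with $a$ outside bit $h$, with coefficients $(-1)^{a_hb_h}/\sqrt2$. Then pop $a$. This moves a digit and applies a Hadamard gate to its $h$-th bit.

A sweep of $m$ transfers moves the whole string to the other word, and $r$ sweeps with $h=1,\dots,r$ apply $W$. We apply $W$ in this way $k+1$ times. To insert $Z_i$ before the $(i+1)$-th application, we multiply the coefficients of its first push by $z_i$, evaluated on the stored string.

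Put one or two idle steps between consecutive pushes and pops, so that odd steps act on the first word and even steps on the second. If the last pop is step $L_0$, continue with idle steps up to $L=100L_0$. Then $\ell\le L\le900(k+1)\ell$.

At each time we keep only the configurations reachable through nonzero coefficients. These are easy to recognize: bits that have not yet met a Hadamard gate are zero, and during a transfer the two last digits agree outside bit $h$. In particular, a pop merges at most two configurations.

Let $V_t$ be the matrix of step $t$. Pushes and complete transfers are isometries, and a pop has norm at most $\sqrt2$. Hence

$$\|V_t\cdots V_s\|\le\sqrt2\qquad(s\le t). \tag{5}$$

The vectors $\psi_0^\circ=1$ and $\psi^\circ_t=V_t\psi^\circ_{t-1}$ have norm one. For $t\ge L_0$, the amplitude of the all-zero configuration $u_*$ is $\psi_t^\circ(u_*)=\varphi$.

**2. Assign a cell to each configuration.** Let $\Gamma$ be any power of two with

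$$\Gamma\ge(C_0AL/\xi)^8, \tag{6}$$

where $C_0$ is a large absolute constant. For $0\le p\le m$ put

$$\Lambda=d\Gamma^3,\qquad w_p=\Lambda^{m-p},\qquad s_p=\Gamma^3\Lambda w_p,\qquad n=s_0 .$$

For a word $\sigma$ of length $p$ and $-1\le t\le L$, define

$$c(\sigma)=\frac n4+\sum_{i=1}^p\sigma_is_i,\qquad I_t(\sigma)=c(\sigma)+\frac{(t+2)s_p}{\Gamma^2}+\{0,\dots,w_p-1\}.$$

These intervals have three properties.

- Every $I_t(\sigma)$ lies in $c(\sigma)+[s_p\Gamma^{-2},s_p\Gamma^{-1}]$.
- The intervals of all proper extensions of $\sigma$ lie in $c(\sigma)+[0,s_p\Gamma^{-3}]$.
- For distinct words of length $p$, the values of $c$ differ by nonzero multiples of $s_p$.

It follows that the intervals are pairwise disjoint.

The *cell* of $(\sigma,\tau)$ at time $t$ is $I_t(\sigma)\times I_{t-1}(\tau)$ for odd $t$, and $I_{t-1}(\sigma)\times I_t(\tau)$ for even $t$. Let $\Omega_t$ be the union of the cells at time $t$, and let $\Omega=\bigcup_{t=0}^L\Omega_t$. Put $g_t=\Lambda^{-1/2}$ if step $t$ is a push or a pop. Put $g_t=1$ otherwise, including at $t=0$.

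**3. Assign a test to each equation.** We describe odd $t$; for even $t$, exchange the coordinates. A row $j_2\in I_{t-1}(\tau)$ meets only cells of times $t-1$ and $t$ whose second word is $\tau$.

Let $p$ be the smaller of the lengths of the first word before and after the step. For a cell $u$ of time $t'\in\{t-1,t\}$, let $I_u$ be its first interval and $c_u$ the left endpoint of $I_u$, and put $\omega_u=g_{t'}\sqrt{|I_u|}$.

For each cell $o$ of time $t$, take the leftmost cell $u$ with $V_t(o,u)\ne0$, and put

$$\lambda=\frac{\omega_o}{\omega_u},\qquad \nu=\lambda V_t(o,u),\qquad \zeta_o=\Big\lfloor\frac{c_o+\nu c_u}{1+\nu}\Big\rfloor. \tag{7}$$

Here $\lambda=\Lambda^{-1}$ for a push, $\lambda=1$ for a pop, and $\lambda\in\{1,\Lambda^{1/2}\}$ for an idle step. The *test* of $o$ is the set

$$\{\zeta_o+\tfrac12,\dots,\zeta_o+w_p-\tfrac12\}\times I_{t-1}(\tau).$$

On it we place the weight

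$$\beta=\frac{(\zeta_o-c_o)^2}{\omega_o^2w_p}\le\frac{\Lambda^2s_p^2}{w_p^2}\le\Lambda^6 .$$

**4. Assign the remaining weights.** Put

$$\gamma_1=\xi^2/L,\qquad\gamma_0=\gamma_1/A,\qquad\epsilon=\xi^2\gamma_0/L.$$

On $\Omega_t$ let $\alpha=\epsilon/g_t^2$. Add $\gamma_0$ on the single cell $\Omega_0$, and add $\gamma_1$ on the cell of $u_*$ at time $L$.

Copy all cells and tests, with their weights, under $(j_1,j_2)\mapsto(-j_1,-j_2)$. The two copies occupy different rows and different columns. At every remaining integer point let $\alpha=\Lambda^7$. We obtain the form

$$Q(\Phi)=\sum_{\mathbb Z_n^2}\alpha|\Phi|^2+\sum_{\text{tests}}\beta|\Phi|^2. \tag{8}$$

**5. Define the generating function.** Let $M=n\Lambda^8$. At each node $(2\pi j_1/n,2\pi j_2/n)$ carrying a weight $\alpha$ or $\beta$, the table has the value $1+\Lambda^{17}\alpha$ or $1+\Lambda^{17}\beta$. At every other node it has the value $1$. The interpolant $f$ is even and satisfies $1\le f\le\mu:=2\Lambda^{24}$.

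## IV. Error analysis and runtime

We identify Hermitian forms with their matrices. Implied constants in the lemmas and in Theorem 4 are absolute. Put $\eta=\Gamma^{-1/2}$. From (6),

$$\epsilon^{-1}\le\Gamma^{1/2},\qquad \log n=O(\ell\log\Gamma)=O(\Gamma^{1/4}). \tag{9}$$

We first compare $T_n(f)$ with an ideal form. On $\Omega_t$ write $\Psi=\Phi/g_t$. For odd $t$, in the notation of step 3, put

$$\Psi[u,j_2]=|I_u|^{-1/2}\sum_{j\in I_u}\Psi(j,j_2),\qquad R_o(j_2)=\Psi[o,j_2]-\sum_uV_t(o,u)\,\Psi[u,j_2],$$

where $j_2\in I_{t-1}(\tau)$. For even $t$, exchange the coordinates. Define

$$q(\Phi)=\sum_\Omega\alpha|\Phi|^2+\frac1{\pi^2}\sum_o\|R_o\|^2,\qquad Q_0(\Phi)=q(\Phi)+q(\Phi^*)+\Lambda^7\|\Phi_{\rm out}\|^2 .$$

Here $o$ runs over all cells of times $1,\dots,L$, and $\Phi^*(j_1,j_2)=\overline{\Phi(-j_1,-j_2)}$. The vector $\Phi_{\rm out}$ is the restriction of $\Phi$ to the integer points outside $\Omega\cup(-\Omega)$. Thus $Q_0$ is a direct sum of three forms, and $Q_0\ge\mathrm{diag}\,\alpha\ge\epsilon$.

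**Lemma 1.** $(1-O(\eta))\,Q_0\le\Lambda^{-1}FT_n(f)F^\dagger\le(1+O(\eta))\,Q_0$.

Proof: see Appendix B.

For a cell $u$ of time $t$, define its amplitude by $\psi_t(u)=|u|^{-1/2}\sum_u\Psi$, where $|u|$ is its number of points.

**Lemma 2.** *Among vectors supported on $\Omega$ with $\psi_0=1$, the form $q$ has a unique minimizer. It is constant on every cell and satisfies $\|\psi_t-\psi_t^\circ\|=O(\xi)$ for all $t$. The minimum $E$ satisfies $E\le6\gamma_1$ and*

$$E=(1+O(\xi))\,\gamma_0(1+A\varphi^2).$$

Proof: see Appendix C.

**Theorem 4.** *With $G_*=2/(\Gamma^6\Lambda^3\gamma_0)$, the function constructed in Sec. III satisfies*

$$G_n(f)=(1+O(\xi))\,\frac{G_*}{1+A\varphi^2}.$$

*Each table entry can be computed in time polynomial in $L$, $\log\Gamma$ and the lengths of $A$ and $\xi$, using at most one evaluation of one $z_i$.*

*Proof.* The vector $e=F|0\rangle$ is constant, equal to $1/n$. Write $e=e'+e''$, where $e'$ is its restriction to $\Omega_0\cup(-\Omega_0)$, and put $y=Q_0^{-1}e'$.

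Since $|\Omega_0|=w_0^2$, the functional $\Phi\mapsto e'^\dagger\Phi$ is $w_0/n$ times the sum of the amplitudes of the two initial cells. Therefore $y$ is a multiple of the sum of the minimizer of Lemma 2 and its mirror image, and

$$e'^\dagger Q_0^{-1}e'=\frac{2(w_0/n)^2}{E}\ge\frac13\,(w_0/n)^2. \tag{10}$$

For $t\ge1$ the two words have total length at least one. Hence $|\Omega_t|\le w_0^2d/\Lambda=w_0^2\Gamma^{-3}$. Also $(w_0/n)^2=\Gamma^{-6}\Lambda^{-2}\ge\Lambda^{-4}$. Using $Q_0\ge\mathrm{diag}\,\alpha$ and (9), we get

$$e''^\dagger Q_0^{-1}e''\le\frac{2L}{\Gamma^3\epsilon}\,(w_0/n)^2+\Lambda^{-7}=O(\eta^2)\,e'^\dagger Q_0^{-1}e'.$$

By Lemma 1, $\Lambda^{-1}FT_n(f)F^\dagger=Q_0^{1/2}(I+X)Q_0^{1/2}$ with $\|X\|=O(\eta)$. So the vector $x=\Lambda FT_n(f)^{-1}|0\rangle$ satisfies

$$Q_0^{1/2}x=(I+X)^{-1}Q_0^{-1/2}(e'+e'').$$

It follows that

$$\|Q_0^{1/2}(x-y)\|=O(\eta)\,\|Q_0^{1/2}y\|,\qquad \Lambda G_n(f)=e^\dagger x=(1+O(\eta))\,e'^\dagger y. \tag{11}$$

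Combining (10), (11) and Lemma 2 gives the formula.

To compute a table entry, first reflect the node into the unreflected copy if necessary. An integer coordinate lies in at most one interval $I_t(\sigma)$, which is found by trying all times and word lengths and reading digits in base $\Lambda$. This determines $\alpha$, which does not depend on the $z_i$.

At a node with one half-integer coordinate, the integer coordinate determines the step and the unchanged word. The nearest $c(\sigma)$ with $|\sigma|=p$ then leaves at most two candidate tests (Appendix B). Their positions depend on at most one value of one $z_i$. ∎

*Proof of Theorem 2.* Membership is Proposition 1(i). For hardness, use Theorem 1(i). Take $r=1$, $A=100$, a sufficiently small constant $\xi$, and the least $\Gamma$ allowed by (6). Then $\mu$ and $\log M$ are polynomial in $\ell$, and $\ell\le\log_2n$. By Theorem 4, a circuit for the table can be produced in polynomial time.

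In the two cases of the promise, $1+A\varphi^2\ge37$ or $1+A\varphi^2\le1.01$. The corner problem with $\vartheta=G_*/10$ distinguishes them. ∎

*Proof of Theorem 3.* Choose integers $k,R=O(1/\delta)$ with

$$\Big(1-\frac1k\Big)\frac R{R+3}>1-\delta.$$

Take $A=\lceil100/\delta_k^2\rceil$ and a sufficiently small constant $\xi$. In the two cases of Theorem 1(ii), $1+A\varphi^2\ge101$ or $1+A\varphi^2\le27$. The corner problem with $\vartheta=G_*/75$ distinguishes them.

Let $\Gamma$ be the least power of two exceeding $m^9$, and let $r=R\log_2\Gamma$. Since $L=O_\delta(m\log m)$, condition (6) holds for large $m$. We have

$$2^\ell=\Gamma^{Rm},\qquad n=\Gamma^{3+(R+3)(m+1)},\qquad\mu=2\Gamma^{24(R+3)}\le(\log n)^{O(1/\delta)},$$

and $M\le n^5$. Each table query costs at most one query to the $z_i$. The number of table queries is therefore at least $2^{\ell(1-1/k)}/\mathrm{poly}(\ell)$, which exceeds $n^{1-\delta}$ for large $m$. ∎

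## V. Special case: measuring the solution state

A quantum linear solver returns a state rather than a matrix entry. Take the right-hand side $|0\rangle$ and measure the normalized solution in the Fourier basis.

For $C_n(f)$, the outcome probabilities are proportional to the values of $f^{-2}$ on the grid. Classical rejection sampling reproduces them in $O(\mu^2)$ expected trials. For $T_n(f)$, a quantum computer prepares the state in polynomial time by applying [17] to the block encoding in Appendix A. The classical situation is now different.

**Corollary 1.** *Suppose that a classical polynomial-time algorithm, given $n,M,\mu$ and a circuit for the table of an even $f$, samples the Fourier-basis distribution of the normalized vector $T_n(f)^{-1}|0\rangle$ within total variation distance $1/10$. Then $\mathrm{BPP}=\mathrm{BQP}$.*

*Proof.* Use the instances of Theorem 2. The minimizer in Lemma 2 has norm at least one and energy at most $6$, so $\|Q_0^{1/2}y\|=O(\|y\|)$. Together with $Q_0\ge\epsilon$, (9) and (11), this gives

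$$\|x-y\|=O(\eta/\sqrt\epsilon)\,\|y\|=O(\xi)\,\|y\|.$$

In $y$, time $t$ has squared norm proportional to $g_t^2\|\psi_t\|^2=g_t^2(1+O(\xi))$. Here $g_t\le1$, with equality for $t>L_0$.

Let $Y$ consist of the cells of $u_*$ at times $t>L_0$, in both copies. Since $(L-L_0)/(L+1)\ge0.98$, the measurement of $x$ satisfies

$$0.98\,\varphi^2-O(\xi)\le\Pr[Y]\le\varphi^2+O(\xi).$$

For small $\xi$, the classical sampler therefore hits $Y$ with probability at least $0.24$ in one case of Theorem 1(i), and at most $0.11$ in the other. Membership in $Y$ is easy to test, so a constant number of samples decides the instance. ∎

## VI. Discussion

The form (8) is a sum of three matrices. One is circulant in both levels, and the other two are skew-circulant in one level and circulant in the other. Each is diagonalized by a Fourier transform, up to known phases, and the hardness appears only in their sum. The results extend to any larger fixed number of levels by letting $f$ ignore the extra variables.

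Theorem 3 also bears on prediction theory. On the discrete torus, the prediction error is the harmonic mean of $f$ on the grid. For prediction from a half-plane, it is the geometric mean of $f$ [18]. Both can be estimated from $\mathrm{poly}(\mu)$ samples of $f$. For the corner of a finite square, no formula can be evaluated classically from $\mathrm{poly}(\mu,\log n)$ samples, uniformly in $f$ and $n$, even to relative error $1/4$.

The hard functions depend on $n$ and vary on scales finer than $1/n$. Our theorems make no claim about a fixed $f$ as $n\to\infty$, about constant $\mu$, or about one-level matrices. We have not optimized the powers of $\log n$ in $\mu$, and we do not know whether the exponent in Theorem 3 can exceed one.

## VII. Conclusion

For two-level Toeplitz matrices with a strictly positive generating function and $f_{\max}/f_{\min}=\mathrm{poly}(\log n)$, one entry of the inverse can encode an arbitrary quantum computation. The same entry for the associated circulant is a classical average. In this setting, the circulant substitution removes exactly the part of the problem on which the exponential quantum advantage rests.

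## Appendix A: Proof of Proposition 1

(i) Let $M'\ge n$ be a power of two. Let $T'$ be the matrix obtained by replacing the integral in (1) with the average over the $M'\times M'$ grid. It is a principal submatrix of $C_{M'}(f)$, so its spectrum lies in $[1,\mu]$.

Averaging this grid over all translates by $\mathbf h\in[0,2\pi/M')^2$ recovers (1). A translation changes $f$ by $O(\mu M/M')$. It acts on $v$ by the unitary $U_{\mathbf h}=\mathrm{diag}\,e^{i(xh_1+yh_2)}$, and

$$\|U_{\mathbf h}-I\|\le n(|h_1|+|h_2|). \tag{A1}$$

Thus $\|T'-T_n(f)\|=O(\mu(M+n)/M')$, and the same bound holds for the inverses. Take $M'$ to be a large constant times $\mu^2(M+n)/\xi$, rounded up to a power of two.

The matrix $I-T'/\mu$ is a block of the following circuit: apply the Fourier transform, rotate an ancilla to amplitude $1-f/\mu$, and undo the transform. Its powers are blocks of repetitions of this circuit with fresh ancillas.

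Truncate the series $T'^{-1}=\mu^{-1}\sum_{j\ge0}(I-T'/\mu)^j$ after $O(\mu\log(2\mu/\xi))$ terms, and estimate each corner entry by a Hadamard test. This gives additive error $\xi/\mu$ at polynomial cost, which suffices because $G_n(f)\ge1/\mu$.

(ii) Each entry of $C_n(f)^{-1}$ is the grid average of $1/f$ times a known phase. The summands have modulus at most one, so uniform sampling gives the claim. ∎

## Appendix B: Proof of Lemma 1

Let $B\Phi$ list the values of $\sqrt\beta\,\Phi$ on the unreflected tests. Let $B_0\Phi$ take, at every point of the test of $o$ in row $j_2$, the value

$$\frac{i\,\mathrm{sgn}(\zeta_o-c_o)}{\pi\sqrt{w_p}}\,R_o(j_2),$$

with coordinates exchanged for even steps. Replacing $v$ by $\bar v$ replaces $\Phi$ by $\Phi^*$, also at half-integer points. Hence

$$Q(\Phi)=\|\sqrt\alpha\,\Phi\|^2+\|B\Phi\|^2+\|B\Phi^*\|^2, \tag{B1}$$

and $Q_0$ is given by the same expression with $B_0$ in place of $B$.

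*Geometry of one row.* Fix an odd step $t$ and a row $j_2\in I_{t-1}(\tau)$. Group the cells meeting this row into clusters, according to the first $p$ digits $\sigma$ of their first word. A cluster has at most three cells and two tests.

For the pair $o,u$ in (7), put $D=|c_o-c_u|$. The properties in step 2 give

$$\tfrac12s_p\Gamma^{-2}\le D\le s_p\Gamma^{-1}.$$

Before rounding, the distances from $\zeta_o$ to $c_o$ and $c_u$ are $|\nu|D/|1+\nu|$ and $D/|1+\nu|$. For a push, $\Lambda^{-1}/\sqrt2\le|\nu|\le\Lambda^{-1}$. For the other steps, $\nu\in\{1,\Lambda^{1/2}\}$. Both distances are therefore at least $D/(2\Lambda)\ge\Gamma w_p/4$.

All cells and tests in the row have width at most $w_p$. So rounding, or moving within a cell or test, changes these distances by a factor $1+O(1/\Gamma)$. In particular,

$$|\zeta_o-c_o|\le3\min(1,\lambda)\,D. \tag{B2}$$

All cells and tests of a cluster lie within $O(s_p/\Gamma)$ of $c(\sigma)$. In a push, each test lies within $O(s_{p+1}/\Gamma)$ of its own cell, while two output cells are at least $s_{p+1}$ apart. Thus the tests are disjoint, and the location rule used in Theorem 4 is valid.

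*Matrix entries.* Regard $B$ and $B_0$ as acting on $\Psi$. Take a point $j_1$ of the test of $o$ and a point $j$ of any cell $u'$ in the row. By (3), the corresponding entry of $B$ is

$$\frac{i\,\mathrm{sgn}(\zeta_o-c_o)}{\pi\sqrt{w_p|I_{u'}|}}\;\chi,\qquad \chi=\frac{\omega_{u'}}{\omega_o}\,(\zeta_o-c_o)\,\frac\pi i\,K(j_1-j).$$

The entry of $B_0$ is obtained by replacing $\chi$ with a number $\chi_0$. This equals $1$ for $u'=o$, equals $-V_t(o,u')$ for a cell of time $t-1$, and is zero otherwise.

Within a cluster $|j_1-j|=O(n/\Gamma)$, so (4) gives

$$\chi=\frac{\omega_{u'}}{\omega_o}\,\frac{\zeta_o-c_o}{\zeta_o-c_{u'}}\,\big(1+O(1/\Gamma)\big).$$

There are four cases inside the cluster.

1. If $u'=o$, then $\chi=1+O(1/\Gamma)$.
2. If $u'=u$, then (7) gives $\chi=-\nu/\lambda+O(1/\Gamma)=-V_t(o,u)+O(1/\Gamma)$.
3. If $u'$ is the second input of a pop, then $|c_{u'}-c_u|\le s_p\Gamma^{-3}=O(D/\Gamma)$. Here $\nu=1$, so the test lies midway between $c_o$ and $c_u$, and $\chi=-1+O(1/\Gamma)$.
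4. If $u'$ is the other output of a push, then (B2) gives $|\chi|=O(D/(\Lambda s_{p+1}))=O(1/\Gamma)$.

In every case $|\chi-\chi_0|=O(1/\Gamma)$.

If $u'$ belongs to another cluster $\sigma'$, then $\chi_0=0$ and $\omega_{u'}/\omega_o\in\{1,1/\lambda\}$. Also $|j_1-j|\ge\frac12|c(\sigma)-c(\sigma')|$. By (4) and (B2),

$$|\chi|=O\Big(\frac{s_p}{\Gamma\,|c(\sigma)-c(\sigma')|}\Big).$$

*Operator norm.* The block of $B-B_0$ for one test and one cell has size $w_p\times|I_{u'}|$, so its norm is at most $\max|\chi-\chi_0|$. The values $c(\sigma)$ are $s_p$-separated. By a harmonic sum, every row sum and column sum of the matrix of block norms is $O(\log n/\Gamma)$.

Schur's test bounds the norm of $B-B_0$ on the cells of this row by $O(\log n/\Gamma)$. The same argument applies to columns, and each point belongs to one row and one column.

The reflected cells do not meet these rows and columns. For the points outside all cells, unitarity of (3) gives $\|B\Phi_{\rm out}\|^2\le2\Lambda^6\|\Phi_{\rm out}\|^2$. Since $\alpha|\Phi|^2\ge\epsilon|\Psi|^2$ on $\Omega$, we obtain from (9)

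$$\|(B-B_0)\Phi\|=O\Big(\frac{\log n}{\Gamma\sqrt\epsilon}+\Lambda^{-1/2}\Big)\|\sqrt\alpha\,\Phi\|=O(\eta)\,\|\sqrt\alpha\,\Phi\|.$$

The same bound holds for $\Phi^*$, because $\alpha$ is even. The triangle inequality in (B1) now gives $Q(\Phi)=(1+O(\eta))\,Q_0(\Phi)$.

*Interpolation.* The function $f-1$ is a sum of bilinear hat functions. A hat of height one has mean $M^{-2}=n^{-2}\Lambda^{-16}$. By (1),

$$\Lambda^{-1}T_n(f)=\Lambda^{-1}I+\mathbb E_{\mathbf h}\big[U_{\mathbf h}^\dagger F^\dagger QFU_{\mathbf h}\big],$$

where $\mathbf h$ has the normalized hat density, supported on $|h_1|,|h_2|\le2\pi/M$.

We have $\|Q\|\le2\Lambda^7$, and (A1) gives $\|U_{\mathbf h}-I\|=O(\Lambda^{-8})$. Hence

$$\|\Lambda^{-1}FT_n(f)F^\dagger-Q\|=O(1/\Lambda)=O(\eta\epsilon).$$

As $Q_0\ge\epsilon$, the lemma follows. ∎

## Appendix C: Proof of Lemma 2

The form $q$ is positive definite on vectors supported on $\Omega$, so the minimizer is unique.

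Averaging $\Phi$ over each cell preserves all amplitudes and does not increase $\sum\alpha|\Phi|^2$. It also replaces each $R_o$ by its mean, so it does not increase $\|R_o\|$. Hence the minimizer is constant on cells.

For such vectors, with $\rho_t=\psi_t-V_t\psi_{t-1}$,

$$q=\epsilon\sum_{t=0}^L\|\psi_t\|^2+\gamma_0|\psi_0|^2+\gamma_1|\psi_L(u_*)|^2+\frac1{\pi^2}\sum_{t=1}^L\|\rho_t\|^2 .$$

Substituting $\psi^\circ$ gives

$$E\le\gamma_0(1+A\varphi^2)+(L+1)\epsilon\le(1+2\xi^2)\,\gamma_0(1+A\varphi^2)\le6\gamma_1 .$$

For the minimizer, (5) and the Cauchy–Schwarz inequality give

$$\|\psi_t-\psi_t^\circ\|\le\sqrt2\sum_s\|\rho_s\|\le\pi\sqrt{2LE}=O(\xi).$$

Finally, by the triangle inequality,

$$\sqrt{\gamma_0+\gamma_1\varphi^2}\le\sqrt{\gamma_0+\gamma_1|\psi_L(u_*)|^2}+\pi\sqrt{2\gamma_1LE}\le(1+\sqrt2\,\pi\xi)\sqrt E .$$

Since $\gamma_1=A\gamma_0$, this is the matching lower bound on $E$. ∎
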